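# The price of the discrepancy principle: lower bounds for regularized nonlinear least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations of a forward model and its Jacobian are needed to compute an $\varepsilon$-stationary point of a Tikhonov functional that also satisfies the discrepancy principle up to $\varepsilon$. The model is bi-Lipschitz with a Lipschitz Jacobian, the regularizer is convex and known, and a feasible initial point is given. Above a sharp noise threshold, for small $\varepsilon$ and in high dimension, the worst-case number has exact order $\varepsilon^{-2}\log\Lambda$, where the large parameter $\Lambda$ is the range of the regularizer's gradient norm over the nearly feasible points. A feasible variant of the Sequential Projected Newton method of Cornelis and Vanroose attains this order, and no randomized method does better. For smoothed total variation on $N\times N$ images with $N\ge\varepsilon^{-5}$, the order is $\varepsilon^{-2}\log N$, provided constant images do not nearly fit the data. Without a bound on $\Lambda$ the cost in dimension $n\geq 24$ is $\varepsilon^{-\Theta(n)}$. On all our hard examples, each fixed regularization parameter costs only $\mathcal O(\varepsilon^{-2})$ evaluations. Below the threshold, $\mathcal O(\log(1/\varepsilon))$ evaluations suffice, independently of $\Lambda$ and $n$.

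## 1. Introduction

This paper concerns the cost of computing a first-order point of

$$\min_{x\in\mathbb R^n}\Psi(x)\quad\text{subject to}\quad c(x):=\tfrac12\|s(x)-b\|^2-\tfrac12\sigma^2\le0. \tag{1}$$

Here $\Psi$ is a convex regularizer, $s:\mathbb R^n\to\mathbb R^m$ is a forward model with Jacobian $J$, $b$ is the data and $\sigma$ is the noise level. Both $\Psi$ and $s$ are of class $C^2$. A KKT point with multiplier $\lambda>0$ is stationary for the Tikhonov functional $c+\alpha\Psi$ with $\alpha=1/\lambda$, and it satisfies the discrepancy principle $c(x)=0$.

Cornelis and Vanroose [1] introduced the Sequential Projected Newton (SPN) method to find $x$ and $\alpha$ together. Their Theorem 2.3 gives convergence of a subsequence, without a rate. It assumes that $J^TJ\succeq\mu I$, that iterates and multipliers are bounded, and that the products of step-length and multiplier stay above some $\gamma>0$. In their experiments the combined computation is faster than a Gauss–Newton solve with $\alpha$ given. We ask what the best possible quantitative version of their theorem is, and whether finding $\alpha$ can be free in the worst case.

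We assume the global form $\|s(x)-s(y)\|\ge\sqrt\mu\|x-y\|$ of the rank condition, and that $J$ is bounded and $L_J$-Lipschitz. Measuring $s$ in units of $\sigma$ and $x$ in units of $\sigma/\sqrt\mu$ gives $\sigma=1$ and

$$\|x-y\|\le\|s(x)-s(y)\|\le M\|x-y\|,\qquad \|J(x)-J(y)\|\le\kappa\|x-y\|, \tag{2}$$

where $\kappa=L_J\sigma/\mu$ is a dimensionless noise level. We use these units throughout.

For $0\le\varepsilon\le1$ let $\Omega_\varepsilon=\{x:c(x)\le\varepsilon\}$. This set is compact, and $\Omega_0$ has diameter at most $2$. A problem is *admissible* if (2) holds, a point $x_0\in\Omega_0$ is given, and $\nabla\Psi\ne0$ on $\Omega_\varepsilon$. We put

$$\Lambda=\frac{\max_{\Omega_\varepsilon}\|\nabla\Psi\|}{\min_{\Omega_\varepsilon}\|\nabla\Psi\|}.$$

Since $\lambda=\|\nabla\Psi\|/\|\nabla c\|$ at a KKT point, $\Lambda$ is the regularizer's contribution to the range of the multiplier. We call $x$ an *$\varepsilon$-solution* for $(c,\Psi)$ if

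$$|c(x)|\le\varepsilon\quad\text{and}\quad\|\nabla c(x)+\alpha\nabla\Psi(x)\|\le\varepsilon\ \text{ for some }\alpha\ge0. \tag{3}$$

The second condition is the stopping test used in [1] for fixed $\alpha$. Like problem (1), both (3) and $\Lambda$ are unchanged when $\Psi$ is multiplied by a positive constant. Solutions exist by the following standard fact.

**Lemma 1.1.** *Let $g$ be of class $C^1$, let $y$ minimize $\Psi$ over $\{g\le0\}$, and suppose $\nabla\Psi(y)\neq0$. Then $g(y)=0$ and $\nabla g(y)+\alpha\nabla\Psi(y)=0$ for some $\alpha\ge0$.*

*Proof.* The point $y$ is not interior, so $g(y)=0$. If $\nabla g(y)=0$, take $\alpha=0$. Otherwise the KKT conditions hold with a multiplier $\lambda>0$, and we take $\alpha=1/\lambda$. ∎

A *method* knows $\Psi$, $b$, $x_0$, $\kappa$, $M$ and $\varepsilon$. It evaluates $s$ and $J$ at points chosen adaptively, possibly at random, and its output counts as one of these points. All other computation is free. We say that a family of problems *requires more than $E$ evaluations* if, for every method, there is a member on which, with probability at least $1/2$, none of the first $E$ points is an $\varepsilon$-solution.

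Our main results hold for fixed $\kappa>1$, $M>1$ and all sufficiently small $\varepsilon$.

* For large $\Lambda$ and unrestricted dimension, the worst-case cost is $\Theta(\varepsilon^{-2}\log\Lambda)$. A feasible variant of SPN attains it (Theorem 2.3 and Corollary 5.4).
* For the smoothed total variation of [1] on $N\times N$ images with $N\ge\varepsilon^{-5}$, it is $\Theta(\varepsilon^{-2}\log N)$, provided $c\ge2\varepsilon$ at constant images (Corollary 5.5). Thus no method has a mesh-independent bound.
* Without a bound on $\Lambda$, it lies between $\varepsilon^{-n/60}$ and $(C/\varepsilon)^n$ for $n\ge24$ (Theorem 6.4 and Lemma 3.3).

On the same examples every fixed $\alpha$ costs $\mathcal O(\varepsilon^{-2})$ evaluations (Lemma 3.1), so the extra cost is due to the discrepancy principle. The threshold $\kappa=1$ is sharp, since $\mathcal O(\log(1/\varepsilon))$ evaluations suffice when $\kappa<1$ (Lemma 3.2).

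Section 2 proves the upper bound for SPN. Section 3 treats three reference methods and earlier work. Section 4 provides two tools, which Sections 5 and 6 apply to two families of test problems. Section 7 concludes.

## 2. Derivation of the upper bound

**Algorithm 1 (feasible SPN).** For $k=0,1,\dots$:

1. Let $p$ minimize $\Psi(x_k+p)$ subject to $\|s(x_k)-b+J(x_k)p\|\le1$.
2. If $x_k+p$ is an $\varepsilon$-solution, return it.
3. Set $x_{k+1}=x_k+\beta p$, with $\beta$ the largest of $1,\frac12,\frac14,\dots$ such that $c(x_k+\beta p)\le0$.

This is the exact SPN method of [1] with an infinite penalty parameter, the sub-problem in inequality form, and the stopping test (3). In the next two lemmas the problem is admissible, $x\in\Omega_0$, $p$ is the step at $x$, $J=J(x)$ and $r=s(x)-b$.

**Lemma 2.1.** *For $\beta\in[0,1]$, both $\|r+\beta Jp\|$ and $\|s(x+\beta p)-b\|$ are at most*
$$1-\tfrac12\beta\big(1-(1+\kappa)\beta\big)\|p\|^2.$$

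*Proof.* We have
$$\|r+\beta Jp\|^2=(1-\beta)\|r\|^2+\beta\|r+Jp\|^2-\beta(1-\beta)\|Jp\|^2\le1-\beta(1-\beta)\|p\|^2.$$
Use $\sqrt{1-u}\le1-u/2$ and add the linearization error $\kappa\beta^2\|p\|^2/2$. ∎

**Lemma 2.2.** *If $\|p\|\le t:=\varepsilon/((1+\kappa)(1+M))$, then $x+p$ is an $\varepsilon$-solution.*

*Proof.* Write $s(x+p)-b=r+Jp+e$, where $\|e\|\le\kappa t\le\varepsilon/2$. Then $c(x+p)\le\|e\|+\|e\|^2/2\le\varepsilon$, so $\nabla\Psi(x+p)\ne0$. Lemma 1.1 gives $\|r+Jp\|=1$ and $J^T(r+Jp)+\alpha\nabla\Psi(x+p)=0$. Hence $|c(x+p)|\le\varepsilon$ and
$$\|\nabla c(x+p)+\alpha\nabla\Psi(x+p)\|\le\|J(x+p)-J\|+M\|e\|\le\varepsilon.\qquad∎$$

**Theorem 2.3.** *On an admissible problem, Algorithm 1 returns an $\varepsilon$-solution after at most $C\varepsilon^{-2}\log(3\Lambda)$ evaluations, where $C$ depends only on $\kappa$ and $M$.*

*Proof.* Put $\beta_0=1/(2+2\kappa)$. By Lemma 2.1 every accepted step-length is at least $\beta_0$, so an iteration uses a bounded number of evaluations. Let $g_-$ be the minimum of $\|\nabla\Psi\|$ on $\Omega_\varepsilon$, and set
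$$\Delta_k=\Psi(x_k)-\min_{\Omega_0}\Psi+g_-.$$
Then $\Delta_k\ge g_-$, and convexity gives $\Delta_0\le3\Lambda g_-$.

Suppose iteration $k$ does not stop, so that $\|p\|>t$. Consider the closed ball with center $z=x_k+\beta_0p$ and radius $\rho=\beta_0t^2/(4M)$. By Lemma 2.1 it lies in $\Omega_0$ and satisfies the linearized constraint. Let $y$ minimize $\Psi$ over this ball, and put $g=\|\nabla\Psi(y)\|\geq g_-$. Then $z-y=\rho\nabla\Psi(y)/g$. Since $\Psi(z)\le\Psi(x_k)$, convexity gives
$$d:=\Psi(x_k)-\Psi(y)\ge\rho g,\qquad \Psi(y)-\min_{\Omega_0}\Psi\le2g.$$
Thus $\Delta_k\le d+3g\le4d/\rho$. Moreover $\Psi(x_k+p)\le\Psi(y)$, so
$$\Delta_{k+1}\le\Delta_k-\beta_0d\le(1-\beta_0\rho/4)\Delta_k.$$
This can happen at most $4\log(3\Lambda)/(\beta_0\rho)$ times. ∎

**Remark 2.4.** In [1], SPN stops when $\|(\nabla\Psi+\lambda\nabla c,\ c)\|$ is below a tolerance, a test that depends on the scale of $\Psi$. Normalize $\Psi$ so that $g_-\ge2M+1$. Since $\|\nabla c\|\le2M$ on $\Omega_\varepsilon$, passing that test with tolerance $\varepsilon$ and $\lambda\ge0$ forces $\lambda\ge1$, and hence implies (3). Our lower bounds therefore also hold for that test under this normalization. Our upper bounds concern (3) only.

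## 3. Reference methods and related work

The first reference method is the proximal gradient method for fixed $\alpha$. Its analysis is standard, and the hypotheses below hold for the examples behind all three main results.

**Lemma 3.1.** *Suppose that $0$ minimizes $\Psi$, that $c(0)\le1/2$, and that $\|\nabla^2c\|\le\ell$ on $\mathbb R^n$. For every $\alpha\ge0$, a point with $\|\nabla c+\alpha\nabla\Psi\|\le\varepsilon$ can be found with $2+8\ell\varepsilon^{-2}$ evaluations.*

*Proof.* Start at $0$. From $x$, take the step $p$ that minimizes $\nabla c(x)^Tp+\frac\ell2\|p\|^2+\alpha\Psi(x+p)$. It decreases $c+\alpha\Psi$ by at least $\ell\|p\|^2/2$, and the new gradient has norm at most $2\ell\|p\|$. The total decrease is at most $1$, because $c\ge-1/2$. ∎

The second is the moving balls method [2]. Its use here rests on convexity at small residuals, a principle familiar from [3, 4].

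**Lemma 3.2.** *If $\kappa<1$, an $\varepsilon$-solution of an admissible problem can be found with $C\log(2/\varepsilon)$ evaluations, where $C$ depends only on $\kappa$ and $M$.*

*Proof.* On $\Omega_0$ we have $(1-\kappa)I\preceq\nabla^2c\prec\ell I$ with $\ell=M^2+1$. The component $X$ of $\Omega_0$ containing $x_0$ is therefore locally convex. A closed, connected, locally convex subset of $\mathbb R^n$ is convex (the Tietze–Nakajima theorem [5]), so $X$ is convex. Let $x^*$ minimize $\Psi$ on $X$.

Given $x_k\in X$, let $x_{k+1}$ minimize $\Psi$ on the ball $\{q_k\le0\}$, where
$$q_k(y)=c(x_k)+\nabla c(x_k)^T(y-x_k)+\tfrac\ell2\|y-x_k\|^2.$$
A segment in this ball starting at $x_k$ cannot leave $\Omega_0$. Indeed, the bound $\nabla^2c\preceq\ell I$, and with it $c\le q_k\le0$, would persist slightly beyond the first exit. So $x_{k+1}\in X$.

Lemma 1.1 and $\Psi(x^*)\le\Psi(x_{k+1})$ give $q_k(x_{k+1})=0$ and $\nabla q_k(x_{k+1})^T(x^*-x_{k+1})\ge0$. Using also the strong convexity of $c$ on $X$, we get
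$$\tfrac\ell2\|x_{k+1}-x^*\|^2\le q_k(x^*)\le\tfrac{\ell-1+\kappa}2\|x_k-x^*\|^2.$$
The steps thus tend to zero geometrically. Both residuals in (3) at $x_{k+1}$ are at most $\ell\|x_{k+1}-x_k\|$. ∎

The third is exhaustive search.

**Lemma 3.3.** *An $\varepsilon$-solution of an admissible problem can be found with $(C/\varepsilon)^n$ evaluations, where $C$ depends only on $\kappa$ and $M$.*

*Proof.* Evaluate on a $t$-net, containing $x_0$, of the ball of radius $2$ about $x_0$. Choose any $\tilde s$ satisfying (2) with the same values and Jacobians on the net. On the ball, $\|s-\tilde s\|\le\kappa t^2$ and $\|J-\tilde J\|\le2\kappa t$. A minimizer $y$ of (1) for $\tilde s$ lies in this ball. If $t$ is a small multiple of $\varepsilon$, the two constraint functions and their gradients differ by at most $\varepsilon$ at $y$. Then $y\in\Omega_\varepsilon$, and Lemma 1.1 gives (3). ∎

Minimizing a regularizer under a linearized misfit constraint goes back to Occam's inversion [6]. The sequential discrepancy principle [7] instead solves one Tikhonov problem for each $\alpha$ on a geometric grid. Our bound $\varepsilon^{-2}\log\Lambda$ has the form of such a sweep, with a full solve at every grid point. Whether a *global* Tikhonov minimizer can satisfy the discrepancy principle is a different question, studied for instance in [8].

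Polynomial complexity bounds are known for nonconvex constraints [9, 10, 11]. They involve size or smoothness constants of the objective, and use tests such as $\|\nabla\Psi+\lambda\nabla c\|\le\varepsilon(1+\lambda)$. Such a test accepts every feasible point at which $\nabla\Psi$ is small, so it does not give (3). With a few *convex* constraints, the multipliers can be found at little extra cost [12].

The closest lower bound is the $\Omega(\varepsilon^{-2})$ bound of Carmon, Duchi, Hinder and Sidford [13] for unconstrained stationarity. Bounds of this order are also known for Gauss–Newton type methods [14] and for projections onto an unknown convex set [15]. Under affine constraints accessed by matrix-vector products, a matrix condition number enters [16]. We know of no earlier lower bound that separates the discrepancy principle from the fixed-parameter problem in evaluations of $s$ and $J$.

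We borrow two devices. The chain function and its random rotation in Section 5 are adapted from [13]. Hiding a long descending path, as in Section 6, is an idea of Aldous [17] and Vavasis [18]. The new step in Section 5 is to make a known convex function drive arbitrarily many chains, one after another, inside a ball of fixed radius. In Section 6 it is to make such a function descend along the whole hidden path.

## 4. Two tools for constructing test problems

We fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$, $0<S<1$ on $(0,1)$, $S(1/2)=1/2$ and
$$S'\ge S(1-S).$$
An example is $S(t)=(1+e^{1/t-1/(1-t)})^{-1}$ on $(0,1)$.

The first tool realizes a given function as a discrepancy constraint. It is the only place where $\kappa>1$ is used.

**Lemma 4.1.** *Let $\kappa,M>1$ and $R,H\ge1$. There are $\tau\in(0,1)$ and $A\ge1$, depending only on these numbers, with the following property. Let $f(z)=\frac\iota2\|z\|^2+f_0(z)$, where $\iota\in\{0,1\}$ and $f_0$ is smooth with $|f_0|,\|\nabla f_0\|,\|\nabla^2f_0\|\le H$. Then there is $s:\mathbb R^n\to\mathbb R^{n+1}$ satisfying (2) such that, for $b=0$,*
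$$c(\tau z)\ge f(z)/A,\quad\text{with equality for }\|z\|\le R.$$
*Moreover $\|\nabla^2c\|\le1+\kappa$ and $c(0)\le1/2$. For given $\iota$, the value $s(\tau z)$ is a fixed function of $z$ and $f(z)$.*

*Proof.* Choose a smooth function $\Xi$ with $\Xi(t)=t^2/2$ on $[0,R]$, with $|\Xi''|\le1$, and constant for $t\ge5R$. Then $\Xi(t)\le t^2/2$ and $|\Xi'(t)|\le t$, so $\Xi(\|z\|)$ has Hessian of norm at most $1$. With $\eta=\min\{1/2,(\kappa-1)/(2H)\}$, put
$$v(z)=\eta f_0(z)-(1-\eta\iota)\,\Xi(\|z\|),\qquad s(x)=\Big(x,\ \sqrt{1+2\tau^2v(x/\tau)}\Big).$$
The functions $v$ and $\nabla v$ are bounded in terms of $R$ and $H$, and $\|\nabla^2v\|\le(1+\kappa)/2<\kappa$. The last component of $s$ satisfies
$$\nabla s_{n+1}=\frac{\tau\nabla v}{s_{n+1}},\qquad\nabla^2s_{n+1}=\frac{\nabla^2v}{s_{n+1}}-\frac{\tau^2\nabla v\nabla v^T}{s_{n+1}^3}.$$
Hence (2) and $c(0)\le1/2$ hold for small $\tau$. Finally,
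$$c(\tau z)=\tau^2\big(\tfrac12\|z\|^2+v(z)\big)=\tau^2\eta f(z)+\tau^2(1-\eta\iota)\big(\tfrac12\|z\|^2-\Xi(\|z\|)\big).$$
The remaining claims follow with $A=1/(\eta\tau^2)$. ∎

Write $\Phi(z)=\Psi(\tau z)$, and suppose $\{f\le A\varepsilon\}$ lies in the open ball of radius $R$. Then $\tau z\in\Omega_\varepsilon$ implies $f(z)\le A\varepsilon$. Also, an $\varepsilon$-solution $\tau z$ for $(c,\Psi)$ gives an $A\varepsilon$-solution $z$ for $(f,\Phi)$. It therefore suffices to prove lower bounds for $(f,\Phi)$.

The second tool is the usual argument for randomized methods.

**Lemma 4.2.** *Fix $\Phi$ and the initial point, and let $f$ be random. Let $\mathcal F_0\subset\dots\subset\mathcal F_E$ be $\sigma$-fields, and let $f^{(t)}$ be an $\mathcal F_t$-measurable smooth function. Suppose that, for each $1\le t\le E$ and each $\mathcal F_{t-1}$-measurable point $z$, the event*
$$\{f=f^{(t)}\text{ near }z,\text{ and }z\text{ is not a solution}\}$$
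*has probability at least $1-1/(2E)$. Then the family of realizations of $f$ requires more than $E$ evaluations.*

*Proof.* Fix the random seed of the method, and answer its $t$-th query with $f^{(t)}$. (Extend the method arbitrarily to histories on which it is undefined.) The $t$-th point is then $\mathcal F_{t-1}$-measurable. With probability at least $1/2$ all $E$ events occur. In that case the run coincides, by induction, with the run on $f$, and it contains no solution. Averaging over the seed and applying Fubini's theorem gives the required realization. ∎

The argument also applies when an evaluation returns derivatives of every order.

## 5. Test problem: a ladder of scales

The construction uses two absolute constants: a large $R\ge4$, and a small $\omega\in(0,1)$ chosen after $R$. Let $K\ge2$ and $0<h\le1/2$.

We say that the convex function $\Phi$ has a *$(K,h)$-ladder* if there are orthonormal vectors $e_1,\dots,e_K$ and a subspace $Y$ orthogonal to them, with $\dim Y\ge K/(\omega h^3)$, such that the following holds. Whenever $e_j^Tz>1$, we have $\Phi(z')<\Phi(z)$ for all

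$$z'\in\operatorname{span}(e_{j+1},\dots,e_K)\text{ with }\|z'\|\le\frac1\omega,\qquad\text{and all }z'\in Y\text{ with }\|z'\|\le\frac1{\omega h}. \tag{4}$$

The feasible set will lead from $2e_1$ towards $2e_2$, then $2e_3$, and so on. Each transition requires the discovery of about $h^{-2}$ hidden directions in $Y$.

Define
$$U(t)=S(t-1),\qquad Q(t)=S\big((t+2)/7\big),\qquad B(t)=1-S(2t-1),\qquad q=Q(-1)>0.$$
The inequality $S'\ge S(1-S)$ gives

$$U'(t)\ge U(t)/14\quad\text{and}\quad Q'(t)\ge Q(t)/14\qquad\text{for }t\le3/2. \tag{5}$$

With $T=\lceil R^2/h^2\rceil$ and $y_0=2h$, define the chain function
$$\varphi(y)=h^2\sum_{i=1}^TU(y_{i-1}/h)\,Q(y_i/h),\qquad y\in\mathbb R^T.$$
It is nonnegative and nondecreasing in each variable. Its Hessian is tridiagonal with bounded entries. Hence $\|\nabla^2\varphi\|\le C$ and, by nonnegativity, $\|\nabla\varphi\|^2\le2C\varphi$, with $C$ independent of $R$ and $h$.

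**Lemma 5.1.** *If $\|y\|\le R$, $F\ge0$ and $\|y-F\nabla\varphi(y)\|\le h/2$, then $F\le56/q$.*

*Proof.* Monotonicity of $\varphi$ gives $y_i\ge-h/2$ for all $i$. Since $Th^2\ge R^2$, there is a first $i\ge1$ with $y_i\le3h/2$. For this index $U(y_{i-1}/h)\ge1/2$ and $Q'(y_i/h)\ge q/14$. Therefore $Fhq/28\le F\partial_i\varphi\le y_i+h/2\le2h$. ∎

Let $V_2,\dots,V_K$ be $n\times T$ matrices whose columns together form a uniformly random orthonormal system in $Y$. This is possible for $\omega\le1/(4R^2)$. Put
$$a_j=e_j^Tz,\qquad\varphi_j=\varphi(V_j^Tz),\qquad w_j=\sum_{i=j+2}^Ka_i^2,$$
with the conventions $\varphi_1=2$ and $a_{K+1}=\varphi_{K+1}=0$. Define
$$g_j=U(a_j)\,U(\varphi_j)\,Q(a_{j+1})\,Q(\varphi_{j+1})\,B(w_j),\qquad G=\sum_{j=1}^Kg_j.$$

If $g_j>0$, then $w_j<1$, so $g_i=0$ for $i\ge j+2$. Thus at most two consecutive terms are nonzero at any point, and the others vanish there with all their derivatives. The factors involving $\varphi_j$ are constant for $\varphi_j\ge5$, and $B(w_j)$ is constant for $w_j\ge1$. It follows that
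$$\|\nabla G\|,\ \|\nabla^2G\|\le C_0,$$
with $C_0$ independent of $R$, $K$ and $h$.

The test function is
$$f(z)=\tfrac12\|z\|^2+\tfrac{R^2}4\big(1-2W(z)\big),\qquad W(z)=B\Big(\frac{\|z\|}{2R}\Big)\,S\Big(\frac{4G(z)}{q^2}\Big).$$
Lemma 4.1 applies to it with $\iota=1$ and $H$ depending only on $R$. Let $\tau$ and $A$ be the resulting constants. At $z_0=2e_1$ we have $g_1\ge q^2$, so $W=1$ and $f(z_0)<0$. The inequality $f\le1$ reads $\|z\|^2\le2+R^2(W-1/2)$. Consequently

$$f(z)\le1\quad\Longrightarrow\quad\|z\|<R,\quad W(z)\ge3/8,\quad a_j>1\text{ for some }j. \tag{6}$$

**Lemma 5.2.** *If $R$ is large enough and $\omega$ is small enough in terms of $R$, every $h/4$-solution for $(f,\Phi)$ has $\varphi_K>1$.*

*Proof.* Let $z$ be such a solution, with parameter $\alpha$. In this proof all constants $C$, $C_1$, $G_0$ are independent of $R$. By (6) we have $G\ge G_0>0$ and
$$\nabla f=z-\nu\nabla G,\qquad\nu=\frac{2R^2}{q^2}S'(4G/q^2)\in[0,CR^2].$$
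Let $j$ be the first index with $g_j>0$. If $j=K$ we are done, so suppose $j<K$.

*Step 1: the regularizer is negligible on the later scales.* Since $a_j>1$, convexity gives $\nabla\Phi(z)^Tz'\le\nabla\Phi(z)^Tz$ for all $z'$ in (4). Taking $z'=0$ shows that $D:=\alpha\nabla\Phi(z)^Tz\ge0$. The inner product of $\nabla f+\alpha\nabla\Phi$ with $z$ gives

$$\|z\|^2+D\le(C_0\nu+1)\|z\|. \tag{7}$$

Thus $D\le CR^3$, and we may choose $\omega$ so that $\omega D\le1/4$. Let $P$ and $P_Y$ be the orthogonal projectors onto $\operatorname{span}(e_{j+1},\dots,e_K)$ and $Y$. Maximizing over $z'$ gives $\alpha\|P\nabla\Phi\|\le1/4$ and $\alpha\|P_Y\nabla\Phi\|\le h/4$. Hence

$$\|P\nabla f\|\le1/2,\qquad\|P_Y\nabla f\|\le h/2. \tag{8}$$

*Step 2: $\nu$ is bounded independently of $R$.* We have $G=g_j+g_{j+1}$ at $z$, and we distinguish three cases.

If $a_{j+1}\le3/2$, then (5) gives $\partial G/\partial a_{j+1}\ge G/14$. The $e_{j+1}$-component of (8) yields $\nu G/14\le a_{j+1}+1/2\le2$.

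If $\varphi_{j+1}\le3/2$, then $F:=\nu\,\partial G/\partial\varphi_{j+1}\ge\nu G/14$. With $y=V_{j+1}^Tz$ we have $V_{j+1}^T\nabla f=y-F\nabla\varphi(y)$. By (8) and Lemma 5.1, $\nu G/14\le56/q$.

Otherwise $U(a_{j+1})U(\varphi_{j+1})\ge1/4$. For $i\ge j+3$, the component $e_i^T\nabla f$ equals $a_i$ times a factor that is at least $1$, because $B'\le0$. So (8) gives $w_{j+1}\le1/4$ and $B(w_{j+1})=1$. Also $|a_{j+2}|<1$ and $\varphi_{j+2}\ge0$. Hence $G\ge g_{j+1}\ge q^2/4$, which forces $\nu=0$.

Since $G\ge G_0$, in every case $\nu\le C_1$.

*Step 3: contradiction.* By (7), $\|z\|\le C_0C_1+1$, so $\|z\|^2\le R^2/8$ for large $R$. Then $f\ge-1$ gives $W\le3/4$. Together with (6), this yields $S'(4G/q^2)\ge W(1-W)\ge3/16$. Thus $\nu\ge3R^2/(8q^2)$, which exceeds $C_1$ for large $R$. ∎

**Theorem 5.3.** *Let $\kappa,M>1$ and $h=4A\varepsilon\le1/2$. If $\Psi(\tau\,\cdot)$ has a $(K,h)$-ladder, then the admissible problems with regularizer $\Psi$ and $m=n+1$ require more than $K/(8h^2)$ evaluations.*

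*Proof.* By (6) and (4), no point of $\Omega_\varepsilon$ minimizes $\Psi$. The problems constructed above, with $x_0=\tau z_0$, are therefore admissible.

Put $T_0=\lfloor1/(2h^2)\rfloor$ and $E=(K-1)T_0\ge K/(8h^2)$. Give column $i$ of $V_j$, and term $i$ of $\varphi_j$, the *time* $(j-2)T_0+i$. Let $\mathcal F_t$ be generated by the columns of time at most $t$. Obtain $f^{(t)}$ from $f$ by deleting all terms of time greater than $t$. This function is $\mathcal F_t$-measurable.

Let $t\le E$ and let $z$ be $\mathcal F_{t-1}$-measurable. If $\|z\|>2R$, the event in Lemma 4.2 holds, so assume $\|z\|\le2R$. Given $\mathcal F_{t-1}$, each column $u$ of time at least $t$ is uniform on the unit sphere of a subspace of dimension
$$d\ge\dim Y-KT\ge K/(2\omega h^3).$$
We use the spherical cap bound $\Pr(u^Tv\ge\delta)\le e^{-d\delta^2/2}$ for $\|v\|\le1$ [19]. It shows that all these columns satisfy $u^Tz<h$, except with probability at most
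$$KT\exp\big(-K/(16R^2\omega h)\big).$$
Since $2EKT\le2R^2(K/h)^4$, this is at most $1/(2E)$ for all $K$ and $h$ once $\omega$ is small enough.

Suppose all these strict inequalities hold. They persist near $z$. With $l_j=t-(j-2)T_0$, only the first $\max(l_j,1)$ terms of $\varphi_j$ can be nonzero there, so
$$\varphi_j\le h^2\max(l_j,1).$$
If $l_j\ge1$, the deletion does not change $\varphi_j$. If $l_j\le0$, then $j\ge3$ and $l_{j-1}\le T_0$, so $\varphi_{j-1},\varphi_j\le1/2$. In that case $g_{j-1}$ and $g_j$, the only terms of $G$ involving $\varphi_j$, vanish both before and after the deletion. Thus $f=f^{(t)}$ near $z$.

Finally, $l_K\le T_0$ gives $\varphi_K\le1/2$, so $z$ is not a solution by Lemma 5.2. Lemma 4.2 completes the proof. ∎

### 5.1. Quadratic regularization

**Corollary 5.4.** *Let $\kappa,M>1$. There is $C=C(\kappa,M)$ such that the following holds for $\varepsilon\le1/C$, $\bar\Lambda\ge C$ and $n\ge C\varepsilon^{-3}\log\bar\Lambda$. For some diagonal quadratic $\Psi$, the admissible problems with regularizer $\Psi$ and $\Lambda\le\bar\Lambda$ require more than $C^{-1}\varepsilon^{-2}\log\bar\Lambda$ evaluations.*

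*Proof.* Take $\Phi(z)=\sum_{j=1}^K\omega^{2j}z_j^2$. Let the $e_j$ be the first $K$ coordinate vectors and $Y$ their orthogonal complement. If $z_j>1$, then $\Phi(z')\le\omega^{2j}<\Phi(z)$ for all $z'$ in (4). On $\{f\le1\}$, (6) gives $2\omega^{2K}\le\|\nabla\Phi\|\le2R$, so $\Lambda\le R\omega^{-2K}$. Take the largest $K$ with $R\omega^{-2K}\le\bar\Lambda$. The assumption on $n$ makes $Y$ large enough, and Theorem 5.3 applies. ∎

Theorem 2.3 is thus optimal up to its constant.

### 5.2. Total variation regularization

Let $n=N^2$, and let $L$ collect the $\tilde m=2N(N-1)$ differences between horizontally or vertically adjacent pixels. The regularizer of [1], for a single image, is

$$\Psi(x)=\sum_{i=1}^{\tilde m}\psi([Lx]_i),\qquad\psi(t)=\sqrt{t^2+\xi}. \tag{9}$$

**Corollary 5.5.** *Let $\kappa,M>1$. There is $C=C(\kappa,M)$ such that the following holds for $\varepsilon\le1/C$, $N\ge\varepsilon^{-5}$ and every $\xi>0$. Consider the admissible problems with regularizer (9) for which $c\ge2\varepsilon$ at every constant image. They require more than $C^{-1}\varepsilon^{-2}\log N$ evaluations, and Algorithm 1 solves them with at most $C\varepsilon^{-2}\log N$.*

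*Proof.* *Lower bound.* Up to a positive factor, $\Psi(\tau\,\cdot)$ is again of the form (9). It is therefore enough to find a ladder for (9) that does not depend on $\xi$.

Let $v_{k,l}$, $0\le k,l<N$, be the orthonormal discrete cosine basis. These are eigenvectors of $L^TL$ with eigenvalues $d_k^2+d_l^2$, where
$$d_k=2\sin(\pi k/(2N))\in[2k/N,\ \pi k/N].$$
For $k\ge1$ we have $\|Lv_{k,0}\|_\infty\le\sqrt2d_k/N$. Hence
$$v_{k,0}^Tz=d_k^{-2}(Lv_{k,0})^TLz\le\|Lz\|_1/(\sqrt2k).$$
If $z'$ involves only frequencies at most $k'$ in both directions, then $\sqrt{\tilde m}\|Lz'\|\le2\pi k'\|z'\|$. Jensen's inequality gives
$$\Psi(z)\ge\tilde m\,\psi(\|Lz\|_1/\tilde m),\qquad\Psi(z')\le\tilde m\,\psi(\|Lz'\|/\sqrt{\tilde m}).$$
So $\Psi(z')<\Psi(z)$ whenever $v_{k,0}^Tz>1$ and $5k'\|z'\|\le k$.

Take $e_j=v_{k_j,0}$ with $k_j=\lceil5/\omega\rceil^{K-j}\lceil N^{2/3}\rceil$, where $K$ is maximal subject to $k_1<N$. Then $K=\Theta(\log N)$. Let $Y$ be spanned by the $v_{k,l}$ with $k,l\le N^{1/3}$. Since $1/h\le N^{1/5}$, for large $N$ we have
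$$5N^{1/3}/(\omega h)\le N^{2/3},\qquad\dim Y\ge N^{2/3}\ge K/(\omega h^3).$$
This is a $(K,h)$-ladder, and Theorem 5.3 applies. At a constant image all $a_j$ vanish, so $f>1$ by (6) and $c>1/A\ge2\varepsilon$.

*Upper bound.* For $x\in\Omega_\varepsilon$, let $t=\|Lx\|_\infty$ and let $\bar x$ be the constant image with the same mean. The assumption on constant images gives
$$\varepsilon/(2M)\le\|x-\bar x\|\le2N^2t.$$
From $\|L\|\le\sqrt8$ and $\nabla\Psi(x)^T(x-\bar x)\ge t\psi'(t)$ we obtain
$$\psi'(t)/(2N^2)\le\|\nabla\Psi(x)\|\le4N\psi'(t).$$
The set $\Omega_\varepsilon$ has diameter at most $4$, so $t$ varies by at most $8$ on it. Since $\psi'$ is increasing and concave on $[0,\infty)$ with $\psi'(0)=0$, it follows that $\Lambda\le8N^3(1+32MN^2/\varepsilon)$. Now apply Theorem 2.3. ∎

## 6. Test problem: a hidden tube

A ladder has at most $n$ scales. We now show that a general convex regularizer can be much worse.

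Let $n\ge24$, $k=\lfloor n/3\rfloor$, and write $\mathbb R^n=\mathbb R^{2k}\oplus Y$, so that $\dim Y\ge k\ge8$. Throughout this section $C$ denotes absolute constants, and $\rho>0$ is below a sufficiently small absolute constant. Put
$$r=\rho^2/8,\qquad K=\lfloor\rho^{-k/4}\rfloor,\qquad\gamma(t)=k^{-1/2}(\cos\theta_it,\ \sin\theta_it)_{i=1}^k\in\mathbb R^{2k}.$$

**Lemma 6.1.** *There are $\theta_1,\dots,\theta_k\in[1,2]$ with the following property. If $t,u\in[-1,K]$ and $\|\gamma(t)-\gamma(u)\|\le2\rho$, then $|t-u|\le2\|\gamma(t)-\gamma(u)\|$.*

*Proof.* We have $\|\gamma(t)-\gamma(u)\|=D(t-u)$, where $D(v)^2=\frac4k\sum_i\sin^2(\theta_iv/2)$. The function $D$ is $2$-Lipschitz, and $D(v)\ge|v|/2$ for $|v|\le1$.

Choose the $\theta_i$ independently and uniformly. For fixed $v\ge1$, the inequality $D(v)\le4\rho$ requires $|\sin(\theta_iv/2)|\le3\rho$ for at least half of the indices. This has probability at most $2^k(C\rho)^{k/2}$. A grid of spacing $\rho$ in $[1,K+1]$ has at most $2\rho^{-3k/8}$ points. So with positive probability $D>4\rho$ on the grid, and then $D>2\rho$ on $[1,K+1]$. ∎

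Fix these frequencies and define
$$\Phi(z)=\int_{-1}^Ke^{-u/\rho^2}\big[\gamma(u)^Tz-1+\rho^2/2\big]_+^3\,du.$$
This function is convex, of class $C^2$, minimal at $0$, and independent of the $Y$-component of $z$.

**Lemma 6.2.** *Let $t\in[0,K]$, and suppose the $\mathbb R^{2k}$-component of $z$ is within $r$ of $\gamma(t)$. Then $\nabla\Phi(z)\ne0$ and*
$$\nabla\Phi(z)^T\gamma'(t)\le-\tfrac\rho{20}\|\nabla\Phi(z)\|.$$

*Proof.* The expression in brackets differs from $(\rho^2-D(t-u)^2)/2$ by at most $r$. So it is at most $\rho^2$, and it is at least $\rho^2/4$ when $|t-u|\le\rho/4$. By Lemma 6.1 it can be positive only when $|t-u|\le4\rho$.

Thus $\nabla\Phi(z)=\int\gamma(u)\,d\pi(u)$ for a nonzero positive measure $\pi$ on $[t-4\rho,t+4\rho]$. Comparison with the mass of $[t-\rho/4,t-\rho/6]$ shows that the set $\{u>t-\rho/8\}$ carries a fraction at most $Ce^{-1/(24\rho)}$ of the total mass.

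The quantity
$$\gamma(u)^T\gamma'(t)=-\frac1k\sum_i\theta_i\sin\big(\theta_i(t-u)\big)$$
is at most $-\rho/16$ for $\rho/8\le t-u\le4\rho$, and at most $16\rho$ on the whole support. Its integral is therefore at most $-\rho/20$ times the total mass. That mass is at least $\|\nabla\Phi(z)\|$. ∎

We hide the curve by a random displacement in $Y$. Let $\zeta_0=0$, and let $\zeta_1,\dots,\zeta_K$ be independent and uniform in the unit ball of $Y$. For $t\in[l-1,l]$ put
$$\Gamma(t)=\gamma(t)+\zeta_{l-1}+S(t-l+1)(\zeta_l-\zeta_{l-1}).$$
This is a smooth curve on $[0,K]$ with $\|\Gamma'\|,\|\Gamma''\|\le C$. Let $\chi(v)=e^{-1/(1-v)}$ for $v<1$ and $\chi(v)=0$ otherwise, so that $-\chi'\ge\chi$ on $[0,\infty)$. Define
$$G(z)=\frac1r\int_0^K\chi\big(\|z-\Gamma(t)\|^2/r^2\big)\,dt.$$

Let $\Gamma(t_*)$ be a point of the curve nearest to $z$, at distance $d$. If $d\ge r$, then $G(z)=0$. Otherwise Lemma 6.1 shows that only parameters with $|t-t_*|\le4r$ contribute. Hence $\|\nabla G\|\le C/r$ and $\|\nabla^2G\|\le C/r^2$. If $d\le r/2$, then $G(z)\ge G_0$ for an absolute constant $G_0>0$.

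The test function is
$$f(z)=r^2\big(\tfrac12-S(G(z)/G_0)\big).$$
It is negative at the nonrandom point $z_0=\gamma(0)$. On $\{f\le r^2/4\}$ we have $d<r$, and hence $\|z\|<2$ and $\nabla\Phi\ne0$. Lemma 4.1 applies with $\iota=0$, $R=2$ and an absolute $H$.

**Lemma 6.3.** *Every $r^2/4$-solution for $(f,\Phi)$ lies within $r$ of $\Gamma(K)$.*

*Proof.* At such a solution, $S(G/G_0)\in[1/4,3/4]$. So $r/2<d<r$, $G\ge1/C$, and $\nabla f=-\nu\nabla G$ with $r^2/C\le\nu\le Cr^2$. Here
$$\nabla G=\frac2{r^3}\int_0^K\chi'\big(\|z-\Gamma(t)\|^2/r^2\big)\,(z-\Gamma(t))\,dt.$$

Minimality of $t_*$ gives $(t-t_*)\Gamma'(t_*)^T(z-\Gamma(t_*))\le0$ for $t\in[0,K]$. By Taylor's theorem, every contributing $t$ satisfies
$$(z-\Gamma(t))^T(z-\Gamma(t_*))\ge d^2-Cr^3\ge r^2/8.$$
Therefore $-\nabla G^T(z-\Gamma(t_*))\ge G/4$, and $\|\nabla f\|\ge r/C$. Since $\|\nabla f+\alpha\nabla\Phi\|\le r^2/4$, we also have $\alpha\|\nabla\Phi\|\ge r/C$.

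Suppose now that $\|z-\Gamma(K)\|\ge r$. In the integral for $\nabla G^T\Gamma'(t_*)$, replacing $\Gamma'(t_*)$ by $\Gamma'(t)$ changes the value by at most $C$ and makes the integrand an exact derivative. The boundary term at $K$ vanishes, so
$$\nabla G^T\Gamma'(t_*)\ge\frac1r\chi\big(\|z-\Gamma(0)\|^2/r^2\big)-C\ge-C.$$
Together with Lemma 6.2, this gives
$$-Cr^2\le(\nabla f+\alpha\nabla\Phi)^T\Gamma'(t_*)\le Cr^2-\rho r/C.$$
As $r=\rho^2/8$, this is impossible for small $\rho$. ∎

**Theorem 6.4.** *Let $\kappa,M>1$. There is $\varepsilon_0=\varepsilon_0(\kappa,M)>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $n\ge24$. For some convex $\Psi\in C^2(\mathbb R^n)$, the admissible problems with regularizer $\Psi$ and $m=n+1$ require more than $\varepsilon^{-n/60}$ evaluations.*

*Proof.* Take $\tau$ and $A$ from Lemma 4.1, choose $\rho$ so that $r^2/4=A\varepsilon$, and set $\Psi(x)=\Phi(x/\tau)$. The resulting problems, with $x_0=\tau z_0$, are admissible.

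Let $E=K-1$, and let $\mathcal F_t$ be generated by $\zeta_1,\dots,\zeta_t$. Obtain $f^{(t)}$ by restricting the integral in $G$ to $[0,t]$. Let $t\le E$ and let $z$ be $\mathcal F_{t-1}$-measurable. By Lemma 6.3, the event in Lemma 4.2 holds unless $z$ is within $r$ of $\Gamma([t,K])$.

In that case the $Y$-component of $z$ is within $r$ of a segment $[\zeta_{l-1},\zeta_l]$ with $l\ge t+1$. It is then within $2r$ of one of at most $3/r$ convex combinations of the endpoints, with fixed weights. Both endpoints are independent of $\mathcal F_{t-1}$, and one has weight at least $1/2$. Conditioning on the other confines it to a ball of radius $4r$. The exceptional probability is therefore at most $3K(4r)^k/r$. This is at most $1/(2E)$, because
$$6K^2(4r)^k/r\le48\rho^{3k/2-2}\le1.$$

So more than $K-1$ evaluations are required. Finally, $\rho^4=256A\varepsilon$ and $k/16\ge n/53$. For small $\varepsilon$ this gives
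$$K-1\ge(256A\varepsilon)^{-n/53}-2\ge\varepsilon^{-n/60}.\qquad∎$$

## 7. Conclusions and outlook

For models satisfying (2), a feasible variant of the Sequential Projected Newton method reaches (3) in $\mathcal O(\varepsilon^{-2}\log(3\Lambda))$ evaluations. When $L_J\sigma/\mu>1$, no method improves this order uniformly in the dimension. Some control of the multiplier's range, assumed qualitatively in [1], is thus needed for a dimension-free bound. Without it, exhaustive search is optimal up to a constant factor in the exponent, even on problems where each single Tikhonov functional is cheap.

These are worst-case statements about artificial forward models with small constants, so they do not conflict with the fast convergence observed in [1] for Talbot–Lau imaging. The upper bounds count evaluations of $s$ and $J$ and leave out the inner iterations. We have not determined the complexity at $\kappa=1$, nor the best constant in place of $1/60$ in Theorem 6.4.
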